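\documentclass{elsarticle}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tH}{\mathcal{H}}
\newcommand{\tI}{\mathcal{I}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\unfold}{unfold}

\begin{document}
\begin{frontmatter}
\title{Rank Preservation in Minimal Nonnegative Tucker Decompositions:\\ Classification and Asymptotically Sharp Bounds}
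\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common way to compute a canonical polyadic decomposition (CPD) of a large tensor is to compress it to a Tucker core and decompose the core. Alexandrov, DeSantis, Manzini and Skau showed that some minimal nonnegative Tucker decomposition preserves the nonnegative rank, under a hypothesis on the loading matrices of a nonnegative CPD. Here we determine, for exact decompositions of three-way tensors, when that hypothesis can be dropped and how much can be lost when it fails. Among the minimal nonnegative multiranks with $\mu_3\le\mu_2\le\mu_1\le\mu_2\mu_3$, it can be dropped exactly for $(2,2,2)$, $(3,2,2)$, $(r,r,1)$ and $(2r,r,2)$. If a tensor of nonnegative rank $R\ge2$ has a minimal decomposition, then it has one whose core has nonnegative rank at most $R^2-R$. This bound is asymptotically sharp. For every large $R$ we construct such a tensor all of whose minimal cores have nonnegative rank $R^2-O(R^{9/5})$, although its CPD is unique and the hypothesis fails only by one, in one mode. Finally, we prove a zero--one law for rank preservation in a model of random tensors with one rank deficient loading matrix.
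\end{abstract}
\end{frontmatter}

\section{Introduction}

Multiway data such as spectra, counts and densities are nonnegative, and their latent components are easiest to interpret when they are nonnegative too. The nonnegative canonical polyadic decomposition (nnCPD) provides such components, but it is expensive for large tensors. Over the reals, the standard remedy is the CANDELINC scheme \cite{CPK,BA}: compress the tensor to its smallest Tucker core, decompose the core, and map the result back. Nothing is lost, because that core has the same rank as the tensor.

The situation is different for the nonnegative Tucker decomposition (nnTD). Cohen, Comon and Gillis \cite{CCG} related preservation of the nonnegative rank to containment of the nnCPD factors in the cones of the Tucker factors. Alexandrov, DeSantis, Manzini and Skau \cite{ADMS} studied \emph{minimal} nnTDs, in which the $i$-th side of the core equals the nonnegative rank $\mu_i$ of the $i$-th unfolding. Their rank preservation theorem \cite[Theorem~3.15]{ADMS} says that a rank-preserving minimal nnTD exists if some nnCPD has loading matrices with
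\begin{equation}\label{eq:hyp}
\rank_+(A^{(i)})=\mu_i,\qquad i=1,2,3.
\end{equation}
When the nnCPD is unique, they also showed that the \emph{canonical} shape, with sides $\rank_+(A^{(i)})$, supports a rank-preserving nnTD \cite[Theorem~3.20]{ADMS}. They gave a $4\times4\times3$ tensor with no minimal nnTD, and a $4\times4\times4$ tensor whose minimal core does not preserve the rank. They expressed the belief that the latter failure is widespread, and left a probabilistic statement open.

Later work has concentrated on identifiability, for Tucker decompositions \cite{SBG} and for nnCPDs \cite{WY}. We know of no earlier result that determines when \eqref{eq:hyp} is automatic, or how far the rank of the best minimal core can exceed that of the tensor. This paper addresses both questions for exact decompositions of three-way tensors.

Order the modes so that $\mu_1\ge\mu_2\ge\mu_3$. If a tensor of nonnegative rank $R$ has a minimal nnTD, and $\rho$ is the least nonnegative rank of a minimal core, then
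\begin{equation}\label{eq:chain}
\mu_1\le R\le\rho\le\mu_2\mu_3 .
\end{equation}
We therefore call an ordered triple of positive integers \emph{admissible} if $\mu_1\le\mu_2\mu_3$.

Section~\ref{sec:prelim} contains the definitions and the cones used in our constructions. In Section~\ref{sec:preserve} we show that \eqref{eq:hyp} is needed only in certain critical modes (Theorem~\ref{thm:criterion}). We then prove that the admissible multiranks for which no hypothesis is needed are exactly $(2,2,2)$, $(3,2,2)$, $(r,r,1)$ and $(2r,r,2)$ (Theorem~\ref{thm:class}). Every other admissible multirank is attained by a tensor with no minimal nnTD at all. Corollary~\ref{cor:size} gives the corresponding classification of tensor sizes.

Section~\ref{sec:growth} contains the quantitative result. For every admissible multirank with $\mu_3\ge3$ we construct a tensor that has a minimal nnTD and, as $\mu_3\to\infty$, attains both ends of \eqref{eq:chain} at once:
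\[
R=(1+o(1))\,\mu_1,\qquad \rho=(1-o(1))\,\mu_2\mu_3
\]
(Theorem~\ref{thm:main}). In particular, the largest $\rho$ for a given $R$ is $(1-o(1))R^2$. This growth occurs for tensors with a unique nnCPD whose canonical and minimal shapes differ by a single slice (Corollary~\ref{cor:square}). Section~\ref{sec:random} treats random tensors in which two loading matrices are square and the third has its columns in a fixed subspace. Theorem~\ref{thm:random} determines when the belief of \cite{ADMS} is correct in this model. Standard tools are collected in the Appendix as facts (A1)--(A5).

\section{Decompositions and Cones of Nonnegative Tensors}\label{sec:prelim}

Throughout, $\tX\in\R_+^{N_1\times N_2\times N_3}$ is nonzero. We use the terminology of \cite{ADMS}.

\begin{definition}
The \emph{nonnegative rank} $\rank_+(\tX)$ is the least $R$ such that
\[
\tX=\sum_{s=1}^R a^{(1)}_s\otimes a^{(2)}_s\otimes a^{(3)}_s=\tI\times_1A^{(1)}\times_2A^{(2)}\times_3A^{(3)}
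\]
with nonnegative \emph{loading matrices} $A^{(i)}=[a^{(i)}_1\cdots a^{(i)}_R]$. Such a shortest decomposition is an \emph{nnCPD}. An \emph{nnTD of shape} $(m_1,m_2,m_3)$ is a factorization
\[
\tX=\tG\times_1F^{(1)}\times_2F^{(2)}\times_3F^{(3)},\qquad \tG\in\R_+^{m_1\times m_2\times m_3},\quad F^{(i)}\in\R_+^{N_i\times m_i}.
\]
It is \emph{rank-preserving} if $\rank_+(\tG)=\rank_+(\tX)$.
\end{definition}

\begin{definition}
The \emph{minimal multirank} $\mu(\tX)$ has entries $\mu_i=\rank_+(\unfold_i\tX)$, and an nnTD of shape $\mu(\tX)$ is \emph{minimal}. If one exists, $\rho(\tX)$ denotes the least nonnegative rank of the core of a minimal nnTD. If the nnCPD is unique up to scaling and order, the \emph{canonical multirank} $\kappa(\tX)$ has entries $\rank_+(A^{(i)})$.
\end{definition}

The mode-$i$ fibers of $\tX$ lie in $\cone(F^{(i)})$ and in $\cone(A^{(i)})$. Hence $m_i\ge\mu_i$ and $\mu_i\le\rank_+(A^{(i)})\le\min(R,N_i)$. Together with (A1), this gives \eqref{eq:chain}. We write
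\[
U_i=\col(\unfold_i\tX),\qquad K_i=U_i\cap\R_+^{N_i}.
\]
The next lemma is the usual extreme ray argument for uniqueness of a nonnegative matrix factorization; see \cite{Gillis}.

\begin{lemma}\label{lem:rigid}
\textup{(a)} Let $U\subset\R^N$ be a subspace, and let $W\ge0$ have at most $\dim U$ columns, with $U\subset\col(W)$. Then the columns of $W$ form a basis of $U$. Every extreme ray of $U\cap\R_+^N$ that lies in $\cone(W)$ is spanned by one of them.

\textup{(b)} Let $\tX=\tY\times_iF$, where $\tY,F\ge0$ and $F$ has $m$ linearly independent columns. Suppose each column of $F$ is a fiber of $\tX$ and spans an extreme ray of $K_i$. Then $\mu_i=m$. In every nnTD with $m_i=m$ we have, after scaling and reordering, $F^{(i)}=F$ and $\tY=\tG\times_jF^{(j)}\times_kF^{(k)}$, where $\{i,j,k\}=\{1,2,3\}$. In particular, $\rank_+(\tG)\ge\rank_+(\tY)$.
\end{lemma}
\begin{proof}
(a) By dimension, the columns form a basis of $U$, so they lie in $U\cap\R_+^N$. If a sum of vectors of this cone lies on an extreme ray, then so does every summand.

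(b) The $i$-th unfolding has rank $m$ and factors nonnegatively through $F$, so $\mu_i=m$. Apply (a) to $W=F^{(i)}$, cancel the injective matrix $F$, and use (A1).
\end{proof}

All of our deterministic constructions use one family of cones.

\begin{example}\label{ex:cone}
For $p\ge1$, index the coordinates of $\R^{2p+2}$ lexicographically by $\{0,\dots,p\}\times\{1,2\}$. Let $u_j$ be the indicator of the pairs with first entry $j$, and $v_i$ the indicator of the pairs with second entry $i$. Put
\[
F_p=[\,u_1\ \cdots\ u_p\ \ v_1\ \ v_2\,],\qquad w=(-1,\dots,-1,1,1)^\top\in\R^{p+2}.
\]
The matrix $F_p$ has full column rank, and $F_pw=u_0\ge0$. Its column space consists of the vectors $x(j,i)=f(j)+g(i)$. If such an $x$ vanishes outside the support of $u_j$, then $g$ is constant and $x$ is a multiple of $u_j$. The same argument applies to $v_i$. Hence all the $u_j$ and $v_i$ span extreme rays of $\col(F_p)\cap\R_+^{2p+2}$.

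For $p=1$ these vectors are the columns of Robbins' matrix \cite{CR}:
\[
s_1=(1,1,0,0)^\top,\quad s_2=(1,0,1,0)^\top,\quad s_3=(0,1,0,1)^\top,\quad s_4=(0,0,1,1)^\top.
\]
They satisfy $s_1+s_4=s_2+s_3$. We keep these names when the vectors are padded with zeros. For $m\ge3$, let $T_m$ be the $(m+1)\times m$ block diagonal matrix with blocks $[s_1\,s_2\,s_3]$ and $I_{m-3}$. Then $s_1,\dots,s_4,e_5,\dots,e_{m+1}$ span extreme rays of $\col(T_m)\cap\R_+^{m+1}$.
\end{example}

\section{Preservation of the Nonnegative Rank in a Minimal Core}\label{sec:preserve}

\subsection{Critical Modes}

We first record the substitution argument of \cite{CCG} and \cite[Theorems~3.14, 3.15 and 3.20]{ADMS}, in a form that does not involve uniqueness.

\begin{proposition}\label{prop:shape}
The tensor $\tX$ has a rank-preserving nnTD of shape $(m_1,m_2,m_3)$ if and only if some nnCPD satisfies $\rank_+(A^{(i)})\le m_i$ for all $i$.
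\end{proposition}
\begin{proof}
Given nonnegative factorizations $A^{(i)}=F^{(i)}B^{(i)}$ of inner dimension $m_i$, take $\tG=\tI\times_1B^{(1)}\times_2B^{(2)}\times_3B^{(3)}$. Conversely, if the $B^{(i)}$ form an nnCPD of a rank-preserving core, then the $F^{(i)}B^{(i)}$ form an nnCPD of $\tX$.
\end{proof}

\begin{definition}
Mode $i$ is \emph{simplicial} if $K_i$ is generated by linearly independent vectors. It is \emph{critical} if it is not simplicial and $\mu_i<\min(\rank_+(\tX),N_i)$.
\end{definition}

A mode with $\dim U_i\le2$ or $U_i=\R^{N_i}$ is simplicial. This covers the cases $\mu_i\le2$ and $N_i\le3$. In a simplicial mode, the following standard construction replaces the pseudoinverse used over the reals.

\begin{lemma}\label{lem:simp}
If mode $i$ is simplicial, there are nonnegative matrices $F_i'\in\R_+^{N_i\times\mu_i}$ and $L_i\in\R_+^{\mu_i\times N_i}$ with $\tX=\tX\times_i(F_i'L_i)$. If two modes are simplicial, then $\tX$ has a minimal nnTD.
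\end{lemma}
\begin{proof}
Let the columns of $F_i'$ be independent generators of $K_i$. They form a basis of $U_i$ and their cone contains the fibers, so there are $\mu_i$ of them. Moreover, $F_i'h\ge0$ implies $h\ge0$. By Farkas' lemma, each unit vector is a nonnegative combination of the rows of $F_i'$. Thus $L_iF_i'=I$ for some $L_i\ge0$, and $F_i'L_i$ fixes $U_i$.

Suppose modes 2 and 3 are simplicial. Factor the first unfolding to write $\tX=\tY\times_1W$, where $\tY,W\ge0$ and $W$ has $\mu_1$ columns. Then
$\tX=(\tY\times_2L_2\times_3L_3)\times_1W\times_2F_2'\times_3F_3'$ is minimal.
\end{proof}

\begin{theorem}\label{thm:criterion}
The tensor $\tX$ has a rank-preserving minimal nnTD if and only if some nnCPD satisfies $\rank_+(A^{(i)})=\mu_i$ in every critical mode. In particular, it has one if $\rank_+(\tX)\le3$.
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:shape}. For sufficiency, replace $A^{(i)}$ by $F_i'L_iA^{(i)}$ in each simplicial mode. The result is again an nnCPD of $\tX$. It satisfies \eqref{eq:hyp} in the simplicial modes and in the critical modes. In the other modes $\mu_i=\min(\rank_+(\tX),N_i)$, so \eqref{eq:hyp} is automatic. Now apply Proposition~\ref{prop:shape}. Finally, a critical mode requires $3\le\mu_i<\rank_+(\tX)$.
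\end{proof}

\subsection{Classification of the Multiranks}

The obstructions below grow out of one small tensor. It uses Robbins' matrix in the same way as \cite[Example~3.12]{ADMS}, but needs only two slices.

\begin{example}\label{ex:Z}
Let $\tZ\in\R_+^{4\times4\times2}$ have the slices
\[
M_1=\begin{bmatrix}1&1&1&1\\1&1&1&1\\1&1&0&0\\1&1&0&0\end{bmatrix},\qquad
M_2=\begin{bmatrix}1&0&1&0\\0&1&0&1\\1&0&1&0\\0&1&0&1\end{bmatrix}=s_2s_2^\top+s_3s_3^\top .
\]
Both are symmetric, and their distinct columns are $s_1,s_2,s_3$ and $s_2+s_3$. Hence $\mu(\tZ)=(3,3,2)$. We will use the two expansions
\begin{equation}\label{eq:M1}
M_1=s_4s_1^\top+s_1(s_2+s_3)^\top=(s_2+s_3)s_1^\top+s_1(s_2+s_3)^\top-s_1s_1^\top .
\end{equation}
\end{example}

\begin{theorem}\label{thm:class}
For an admissible triple $\mu$, the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] Every nonnegative tensor of minimal multirank $\mu$ has a rank-preserving minimal nnTD.
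\item[\textup{(b)}] Every nonnegative tensor of minimal multirank $\mu$ has a minimal nnTD.
\item[\textup{(c)}] $\mu$ is $(2,2,2)$, $(3,2,2)$, $(r,r,1)$ with $r\ge1$, or $(2r,r,2)$ with $r\ge2$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Assume (c), let $\mu(\tX)=\mu$, and put $R=\rank_+(\tX)$.

For $\mu=(2,2,2)$ no mode is critical, so Theorem~\ref{thm:criterion} applies. For $\mu=(3,2,2)$, Lemma~\ref{lem:simp} gives a minimal nnTD, and $3\le R\le\rho(\tX)\le4$. If $R=4$ we are done, and if $R=3$ Theorem~\ref{thm:criterion} applies.

In the remaining cases $\mu_1=\mu_2\mu_3$ and mode 3 is simplicial. Write $\tX=\tY\times_2W$, where $\tY,W\ge0$ and $W$ has $\mu_2$ columns. Then $\tX=(\tY\times_3L_3)\times_2W\times_3F_3'$. Splitting $\tY\times_3L_3$ into its mode-1 fibers expresses $\tX$ by $\mu_2\mu_3=\mu_1\le R$ nonnegative rank-one terms. This is an nnCPD whose second and third loading vectors are columns of $W$ and $F_3'$. It satisfies \eqref{eq:hyp}, which proves (a).

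Now suppose (c) fails. We construct a tensor of minimal multirank $\mu$ with no minimal nnTD. There are two cases.

\emph{Case 1: $\mu_3=2$ and $3\le\mu_2\le\mu_1\le2\mu_2-1$.}
We define $\tY\in\R_+^{(\mu_1+1)\times\mu_2\times2}$ by its mode-1 fibers $y_{jk}$. Start with
\[
y_{11}=s_4,\qquad y_{21}=y_{31}=s_1,\qquad y_{22}=s_2,\qquad y_{32}=s_3,
\]
and all other fibers zero. Choose a set $P$ of $\mu_1-3$ positions with
\[
\{(j,1):j\ge4\}\subset P\subset\{(2,1),(1,2)\}\cup\{(j,k):j\ge4\}.
\]
This is possible because $\mu_2-3\le\mu_1-3\le2\mu_2-4$. Add the vectors $e_5,\dots,e_{\mu_1+1}$ to the fibers in $P$, one to each. Put $\tX=\tY\times_2T_{\mu_2}$, and let $t_j$ denote the columns of $T_{\mu_2}$. By \eqref{eq:M1}, $\tX$ consists of $\tZ$, padded with zeros, and one further mode-1 slice $t_je_k^\top$ for each $(j,k)\in P$.

Expand $\tX$ in mode 1 along the columns of $T_{\mu_1}$. The coefficient matrices are
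\[
[\,t_2+t_3-t_1,\ 0\,],\qquad[\,t_1,\ t_2\,],\qquad[\,t_1,\ t_3\,],\qquad t_je_k^\top\quad((j,k)\in P).
\]
They are nonnegative, since $t_2+t_3-t_1=s_4$. They are also independent: in the basis $\{t_je_k^\top\}$, the positions $(3,1)$, $(2,2)$ and $(3,2)$ occur only in the first, second and third matrix, respectively. So the first unfolding has rank and nonnegative rank $\mu_1$, and $U_1=\col(T_{\mu_1})$. Every $t_j$ is a mode-2 fiber of $\tX$, so Lemma~\ref{lem:rigid}(b) applies in mode 2. Since $M_1$ and $M_2$ are independent, we conclude that $\mu(\tX)=\mu$.

In a minimal nnTD, Lemma~\ref{lem:rigid}(b) gives $\tY=\tG\times_1F^{(1)}\times_3F^{(3)}$. Hence $\cone(F^{(1)})$ contains the fibers $y_{31},y_{22},y_{32},y_{11}$, which are still $s_1,s_2,s_3,s_4$. These span four extreme rays of $K_1$. By Lemma~\ref{lem:rigid}(a) they are linearly independent, contradicting $s_1+s_4=s_2+s_3$.

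\emph{Case 2: $\mu_3\ge3$.}
Let $\tX\in\R_+^{\mu_1\times(\mu_2+1)\times(\mu_3+1)}$ have as its mode-1 slices the padded matrices $M_1,M_2$ and the matrices $T_{\mu_2}D_kT_{\mu_3}^\top$ for $3\le k\le\mu_1$. Choose the positive $\mu_2\times\mu_3$ matrices $D_k$ generically. Then:
\begin{itemize}
\item the $\mu_1$ slices are independent, because $\col(T_{\mu_2})\otimes\col(T_{\mu_3})$ contains $M_1,M_2$ and has dimension $\mu_2\mu_3\ge\mu_1$;
\item $[D_3\cdots D_{\mu_1}]$ has rank $\mu_2$, because $(\mu_1-2)\mu_3\ge3(\mu_2-2)\ge\mu_2$;
\item $D_3$ has rank $\mu_3$.
\end{itemize}
For $i=2,3$, the mode-$i$ fibers therefore span $\col(T_{\mu_i})$, and they lie in $\cone(T_{\mu_i})$. Hence $\mu(\tX)=\mu$.

The vectors $s_1,s_2,s_3$ are fibers in modes 2 and 3. In a minimal nnTD, Lemma~\ref{lem:rigid}(a) shows that $F^{(2)}$ and $F^{(3)}$ have full column rank and, after scaling and reordering, both begin with these three columns. The first slice gives $M_1=F^{(2)}D\,F^{(3)\top}$ with $D\ge0$. This equation determines $D$, and \eqref{eq:M1} shows that $D_{11}=-1$, a contradiction.
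\end{proof}

For $\mu=(3,3,2)$, the tensor of Case 1 is $\tZ$. It has a four-term decomposition by \eqref{eq:M1}, so $\rank_+(\tZ)=4$ by Theorem~\ref{thm:criterion}. By Proposition~\ref{prop:shape} and symmetry, it has rank-preserving nnTDs of shapes $(4,3,2)$ and $(3,4,2)$, but it has none of shape $(3,3,2)$. Thus, without uniqueness of the nnCPD, there need not be a least rank-preserving shape to serve as the canonical multirank.

\subsection{Classification of the Tensor Sizes}

\begin{example}\label{ex:432}
Consider the $4\times3\times2$ tensor
\[
\tX=s_1\otimes(e_1+e_2)\otimes(e_1+e_2)+s_4\otimes e_1\otimes e_1+s_2\otimes e_3\otimes e_1+s_3\otimes e_3\otimes e_2 .
\]
We have $\tX=\tY\times_1T_3$, where the mode-1 fibers of $\tY$ are
\[
y_{11}=e_2+e_3,\qquad y_{12}=y_{21}=y_{22}=e_1,\qquad y_{31}=e_2,\qquad y_{32}=e_3 .
\]
The positions $(1,1,2)$, $(1,2,1)$, $(3,1,1)$, $(2,3,1)$, $(3,3,2)$ form a fooling set of $\tY$ in the sense of (A4). Indeed, a box containing two of the first three contains the zero entry $(1,1,1)$. A box in the support that uses the middle index $3$ has constant first and third indices, and these index pairs differ at the five positions. By Lemma~\ref{lem:rigid}(b), every minimal core has nonnegative rank at least $5$, while $\rank_+(\tX)\le4$.
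\end{example}

\begin{corollary}\label{cor:size}
Let $N_1\ge N_2\ge N_3$. Every nonzero tensor in $\R_+^{N_1\times N_2\times N_3}$ has a minimal nnTD if and only if $N_3=1$ or $N_2\le3$. Every such tensor has a rank-preserving minimal nnTD if and only if $N_3=1$, $N_2\le2$ or $N_1\le3$.
\end{corollary}
\begin{proof}
If $N_2\le3$, Lemma~\ref{lem:simp} gives a minimal nnTD. If $N_3=1$ or $N_2\le2$, the ordered multirank is in the list of Theorem~\ref{thm:class}. If $N_1\le3$, no mode is critical. For the converse statements, pad $\tZ$ and Example~\ref{ex:432} with zeros. Padding changes neither the ranks nor the possible cores.
\end{proof}

\section{Growth of the Nonnegative Rank in a Minimal Core}\label{sec:growth}

We now suppose that a minimal nnTD exists and ask how large $\rho(\tX)$ can be. The upper bound is immediate.

\begin{proposition}\label{prop:upper}
If $\tX$ has nonnegative rank $R\ge2$ and a minimal nnTD, then $\rho(\tX)\le R^2-R$.
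\end{proposition}
\begin{proof}
If $\mu(\tX)=(R,R,R)$, an nnCPD is itself a minimal nnTD, so $\rho(\tX)=R$. Otherwise the smallest side is at most $R-1$, and \eqref{eq:chain} applies.
\end{proof}

The lower bound takes two steps. We first show that an arbitrary nonnegative tensor $\tH$ can be forced into the minimal core, at a cost in $\rank_+(\tX)$ governed by the \emph{real} rank of $\tH$. We then choose an $\tH$ with small real rank and the largest possible nonnegative rank.

\subsection{Forcing a Tensor into the Core}

\begin{theorem}\label{thm:embed}
Let $\tH\in\R_+^{n\times n\times p}$ have real rank $r\ge1$. Let $\mu$ be admissible with $\mu_3=p+2$ and $\mu_2>n$, and put $S=\max\{\mu_1,\ \mu_3+4r+1\}$. Then there is a nonnegative tensor $\tX$ with a minimal nnTD such that
\[
\mu(\tX)=\mu,\qquad \rank_+(\tX)\le S,\qquad \rho(\tX)\ge\rank_+(\tH).
\]
If $\mu_1=\mu_2=S$, then moreover $\rank_+(\tX)=S$, the nnCPD is unique, and $\kappa(\tX)=(\mu_1,\mu_2,\mu_3+1)$.
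\end{theorem}
\begin{proof}
Put $m=\mu_3$, take $F=F_p$ and $w$ from Example~\ref{ex:cone}, and let $C=\cone(e_1,\dots,e_m,w)\subset\R^m$. The matrix $F$ maps $C$ into the nonnegative orthant. The cone $C$ contains $(z,1,1)=w+(\one+z,0,0)$ for every $z\in[-1,1]^p$.

\emph{Step 1: moving all signs into the third mode.}
Write $\tH=\sum_{\ell=1}^r\lambda_\ell\,x_\ell\otimes y_\ell\otimes z_\ell$, where $\lambda_\ell>0$ and the vectors are nonzero with entries in $[-1,1]$. Pad $x_\ell$ and $y_\ell$ with zeros to lengths $\mu_1$ and $\mu_2$. Let $\one'=(1,\dots,1,0)^\top\in\R^{\mu_2}$. The standard averaging over signs gives
\begin{equation}\label{eq:signs}
\frac14\sum_{\delta,\varepsilon=\pm1}(\one+\delta x_\ell)\otimes(\one'+\varepsilon y_\ell)\otimes(\delta\varepsilon z_\ell,1,1)
=x_\ell\otimes y_\ell\otimes(z_\ell,0,0)+\one\otimes\one'\otimes(0,1,1).
\end{equation}
On the left, the first two vectors are nonnegative and the third lies in $C$. The second has last entry zero, because $n<\mu_2$.

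\emph{Step 2: a family of cores.}
Let $\Omega$ be the convex set of tuples $\omega=(a_s,b_s,c_s)_{s=1}^S$ with
\[
\begin{array}{llll}
a_s=e_s\in\R^{\mu_1}, & b_s\in\R_+^{\mu_2-1}\times\{1\}, & c_s=e_s\in\R^m & \quad(s\le m),\\[2pt]
a_s\in\R_+^{\mu_1}, & b_s\in\R_+^{\mu_2-1}\times\{0\}, & c_s\in C & \quad(s>m).
\end{array}
\]
Put $\tY(\omega)=\sum_sa_s\otimes b_s\otimes c_s$. For every $\omega$, the slice with second index $\mu_2$ is $\sum_{s\le m}e_se_s^\top$. It is nonnegative, and it makes $e_1,\dots,e_m$ mode-3 fibers of $\tY(\omega)$.

Define $\omega_0\in\Omega$ as follows. Take $b_s=e_{\mu_2}$ for $s\le m$. Use the next $4r$ terms for the left sides of \eqref{eq:signs}, multiplied by $\lambda_\ell$. Use one more for $\eta\,\one\otimes\one'\otimes\one$ with $\eta>0$, and let the rest be zero. The leading $n\times n\times p$ subtensor of $\tY(\omega_0)$ is $\tH$ with $\eta$ added to each entry. By (A1) and (A2), for small $\eta$ the following hold at $\omega=\omega_0$:
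\begin{itemize}
\item[(i)] all entries of $\tY(\omega)$ with second index below $\mu_2$ are positive, so $\tY(\omega)\ge0$;
\item[(ii)] $\rank_+(\tY(\omega))\ge\rank_+(\tH)$;
\item[(iii)] some $c_s$ has a negative entry.
\end{itemize}
Fix such an $\eta$. By continuity and (A2), these properties hold in a neighborhood of $\omega_0$ in $\Omega$.

\emph{Step 3: a generic choice.}
We also require:
\begin{itemize}
\item[(iv)] the first two unfoldings of $\tY(\omega)$ have ranks $\mu_1$ and $\mu_2$;
\item[(v)] the vectors $c_s$ are pairwise linearly independent.
\end{itemize}
Each requirement says that a matrix depending polynomially on $\omega$ has full rank. The relative interior of $\Omega$ is dense in $\Omega$. It therefore suffices to meet each requirement separately at some point of the affine hull of $\Omega$.

For (v) this is clear. For (iv), set $a_s=e_s$ for $s\le\mu_1$ and $a_s=0$ otherwise, so that the mode-1 slices are $b_sc_s^\top$, $s\le\mu_1$. These can be taken to be distinct matrix units, since $\mu_1-m\le(\mu_2-1)m$. This gives rank $\mu_1$ in mode 1. Alternatively, since $\mu_1\ge\mu_2$, we can take $b_1,\dots,b_{\mu_1}$ to span $\R^{\mu_2}$ and all $c_s$ nonzero. This gives rank $\mu_2$ in mode 2. Hence some $\omega\in\Omega$ satisfies (i)--(v).

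\emph{Step 4: the tensor.}
Fix this $\omega$, write $\tY=\tY(\omega)$, and put
\[
\tX=\tY\times_3F=\sum_{s=1}^Sa_s\otimes b_s\otimes Fc_s .
\]
Since $Fc_s\ge0$, we have $\rank_+(\tX)\le S$. By (iv) and the injectivity of $F$, the first two unfoldings of $\tX$ have full row rank. The columns of $F$ are fibers of $\tX$ and span extreme rays of $K_3$, so Lemma~\ref{lem:rigid}(b) applies in mode 3. It shows that $\mu(\tX)=\mu$, so that $\tY\times_1I\times_2I\times_3F$ is a minimal nnTD. It also shows that every minimal core $\tG$ satisfies $\rank_+(\tG)\ge\rank_+(\tY)\ge\rank_+(\tH)$.

Finally, let $\mu_1=\mu_2=S$. The square matrices $[a_1\cdots a_S]$ and $[b_1\cdots b_S]$ are invertible by (iv). By (v) and (A3), the displayed decomposition is the unique nnCPD. The columns of $A^{(3)}=F[c_1\cdots c_S]$ lie in the cone of the $m+1$ nonnegative vectors $Fe_1,\dots,Fe_m,Fw$, so $\rank_+(A^{(3)})\le m+1$. Suppose they lay in $\cone(W)$ for some $W\ge0$ with at most $m$ columns. They include the columns of $F$, so Lemma~\ref{lem:rigid}(a) would give $\cone(W)=\cone(F)$. Then every $c_s$ would be nonnegative, contrary to (iii). Hence $\rank_+(A^{(3)})=m+1$.
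\end{proof}

\begin{example}
Let $\tH$ be the indicator of $x+y+z=0$ on $(\Z_2^6)^3$. Its real rank is $64$, by the character expansion and the rank of its unfoldings. Its support is a fooling set of size $64^2$. Theorem~\ref{thm:embed} gives a tensor of nonnegative rank $323$ with a unique nnCPD. It has a core of shape $(323,323,67)$ and nonnegative rank $323$. Cores of the minimal shape $(323,323,66)$ exist, and each has nonnegative rank at least $4096$.
\end{example}

\subsection{The Asymptotically Sharp Bound}

To obtain the optimal leading constant, we need a tensor $\tH$ of sublinear real rank. Sumi, Miyazaki and Sakata \cite{SMS} used zero-sum positions to obtain tensors of maximal nonnegative rank. We combine these with Kronecker powers, which Dietzfelbinger, Hromkovi\v{c} and Schnitger \cite{DHS} used to separate fooling sets from matrix rank. The base is the slack matrix of a regular pentagon. For near-optimal separations of rank and nonnegative rank of matrices, see \cite{KSZ}.

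\begin{lemma}\label{lem:H}
For all integers $N\ge3$ and $p\ge1$, there are an integer $n$ with $N-N^{4/5}\le n<N$ and a tensor $\tH\in\R_+^{n\times n\times p}$ such that
\[
\rank(\tH)\le6N^{4/5},\qquad\rank_+(\tH)=n\min(n,p).
\]
\end{lemma}
\begin{proof}
Choose $k\ge0$ with $5^k\le N^{4/5}<5^{k+1}$. Put $q=\lfloor(N-1)/5^k\rfloor\ge1$ and $n=q5^k$, so that $N-5^k\le n<N$. On $\Z_5$ define
\[
g(u)=\cos\frac{\pi}{5}-\cos\frac{(2u-3)\pi}{5}.
\]
This function vanishes at $1$ and $2$, is positive at $0$, $3$ and $4$, and is a complex linear combination of three characters. On $\Gamma=\Z_q\times\Z_5^k$, let $h(u_0,\dots,u_k)=g(u_1)\cdots g(u_k)$ if $u_0=0$, and let $h=0$ otherwise. Then
\begin{equation}\label{eq:h}
h\ge0,\qquad h(0)>0,\qquad h(u)h(-u)=0\quad\text{for }u\ne0 .
\end{equation}
Choose $P\subset\Gamma$ of size $\min(n,p)$ and set $\tH_{x,y,z}=h(x+y+z)$ on $\Gamma\times\Gamma\times P$. If $p>n$, append zero slices.

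The function $h$ is a combination of $q3^k$ characters, each of which contributes a complex rank-one tensor. The real part of such a tensor has real rank at most $4$. Since $3/5\le5^{-1/4}$,
\[
\rank(\tH)\le4q3^k\le4N\,5^{-k/4}\le4\cdot5^{1/4}N^{4/5}\le6N^{4/5}.
\]
The $n|P|$ positions with $x+y+z=0$ lie in the support. Two of them differ in some coordinate, say by $u\ne0$. Exchanging that coordinate gives two positions with sums $u$ and $-u$, and $\tH$ vanishes at one of them by \eqref{eq:h}. So the zero-sum positions form a fooling set, and $\rank_+(\tH)\ge n|P|$ by (A4). The reverse inequality is (A1).
\end{proof}

\begin{theorem}\label{thm:main}
For every admissible $\mu$ with $\mu_3\ge3$, there is a nonnegative tensor $\tX$ of minimal multirank $\mu$ that has a minimal nnTD and satisfies
\[
\rank_+(\tX)\le\max\{\mu_1,\ \mu_3+25\mu_2^{4/5}\},\qquad
\rho(\tX)\ge(\mu_3-2)\bigl(\mu_2-2\mu_2^{4/5}\bigr).
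\]
If $\mu_1=\mu_2\ge\mu_3+25\mu_2^{4/5}$, then $\tX$ has nonnegative rank $\mu_1$, a unique nnCPD, and canonical multirank $(\mu_1,\mu_2,\mu_3+1)$.
\end{theorem}
\begin{proof}
Take $\tH$ from Lemma~\ref{lem:H} with $N=\mu_2$ and $p=\mu_3-2$, and apply Theorem~\ref{thm:embed}. The real rank $r$ of $\tH$ satisfies $4r+1\le25N^{4/5}$. Since $n,p\le N$,
\[
\rank_+(\tH)=n\min(n,p)\ge\frac{pn^2}{N}\ge pN(1-N^{-1/5})^2\ge p\,(N-2N^{4/5}).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:square}
For every sufficiently large $R$, there is a tensor $\tX$ of nonnegative rank $R$, with a unique nnCPD and a minimal nnTD, such that
\[
\kappa(\tX)=\mu(\tX)+(0,0,1),\qquad R^2-30R^{9/5}\le\rho(\tX)\le R^2-R .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\mu=(R,R,\lfloor R-25R^{4/5}\rfloor)$. Then
\[
\rho(\tX)\ge(R-25R^{4/5}-3)(R-2R^{4/5})\ge R^2-30R^{9/5}.
\]
The upper bound is Proposition~\ref{prop:upper}.
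\end{proof}

For these tensors the canonical shape supports a core of nonnegative rank $R$, and asking for one slice fewer raises the rank to almost the largest value that a core of that size can have. We do not know the true order of the second term in Corollary~\ref{cor:square}.

\section{Random Tensors with a Rank Deficient Factor}\label{sec:random}

We turn to the probabilistic question raised after Theorem~3.14 of \cite{ADMS}. Fix a subspace $U\subset\R^N$ of dimension $m\ge2$ that is spanned by nonnegative vectors. Let
\[
\Delta=\{u\in U\cap\R_+^N:\one^\top u=1\},
\]
and fix a probability measure $\nu$ that has a density on this $(m-1)$-dimensional polytope. For $R\ge m$, put
\[
\tX_R=\sum_{s=1}^Ra_s\otimes b_s\otimes c_s\in\R_+^{R\times R\times N},
\]
where $a_s$ and $b_s$ are uniform on $[0,1]^R$, $c_s$ has law $\nu$, and all vectors are independent.

\begin{theorem}\label{thm:random}
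Almost surely, $\tX_R$ has nonnegative rank $R$ and a unique nnCPD. There are $\beta,\gamma>0$, depending only on $U$ and $\nu$, for which the following hold.
\begin{itemize}
\item[\textup{(a)}] With probability at least $1-\beta e^{-\gamma R}$, we have $\mu(\tX_R)=(R,R,m)$ and a minimal nnTD exists.
\item[\textup{(b)}] If the support of $\nu$ lies in the convex hull of $m$ points of $\Delta$, then almost surely a rank-preserving minimal nnTD exists.
\item[\textup{(c)}] Otherwise, a rank-preserving minimal nnTD exists with probability at most $\beta e^{-\gamma R}$.
\end{itemize}
\end{theorem}
\begin{proof}
Almost surely, $[a_1\cdots a_R]$ and $[b_1\cdots b_R]$ are invertible, and the $c_s$ are pairwise linearly independent and span $U$. The first claim then follows from (A3), and the unfoldings have real ranks $R$, $R$ and $m$.

(a) Since $\nu$ has a density, its mean $\bar c$ lies in the relative interior of $\Delta$. Choose an $(m-1)$-simplex in $\Delta$ with $\bar c$ in its relative interior. Let $W$ be the matrix of its vertices, and let $\ell_1,\dots,\ell_m$ be the coordinate functionals of this basis of $U$. The $i$-th coordinate of the mode-3 fiber at $(x,y)$ is
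\[
\sum_{s=1}^Ra_s(x)\,b_s(y)\,\ell_i(c_s).
\]
The summands are independent and bounded, with a common law that does not depend on $R$ and has mean $\ell_i(\bar c)/4>0$. By (A5) and a union bound, all $mR^2$ coordinates are positive, except with exponentially small probability. On this event $\tX_R=\tG\times_3W$ with $\tG\in\R_+^{R\times R\times m}$, which proves (a).

(b) Here $m\le\mu_3\le\rank_+[c_1\cdots c_R]\le m$ almost surely, so \eqref{eq:hyp} holds.

(c) For each $\tau\in\Delta^m$, some point of the support of $\nu$ has positive distance from $\conv(\tau)$. A small ball around that point has positive measure and misses $\conv(\tau')$ for all $\tau'$ near $\tau$. By compactness of $\Delta^m$, there are finitely many balls of positive measure such that every $\conv(\tau)$ misses one of them. Except with exponentially small probability, each of these balls contains some $c_s$.

On this event $\rank_+[c_1\cdots c_R]>m$. Indeed, by Lemma~\ref{lem:rigid}(a), a nonnegative factorization of inner dimension $m$ would have its generators in $U$. After normalization they would be $m$ points of $\Delta$ whose convex hull contains every $c_s$. If the event in (a) also holds, then $\mu_3=m$. Uniqueness of the nnCPD and Proposition~\ref{prop:shape} then exclude a rank-preserving minimal nnTD.
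\end{proof}

If $\nu$ has full support, case (b) occurs exactly when $U\cap\R_+^N$ is simplicial. Thus simplicial modes, which Theorem~\ref{thm:criterion} exempts from \eqref{eq:hyp}, are the only ones that can be exempted on the basis of the subspace $U_i$ alone.

\appendix
\section{Notation and Standard Facts}

We write $e_j$ for unit vectors, $\one$ for the all-ones vector, and $\tI$ for the tensor with ones on the superdiagonal and zeros elsewhere. A mode-$i$ fiber is obtained by fixing all indices except the $i$-th, and a mode-$i$ slice by fixing only the $i$-th. The columns of $\unfold_i\tX$ are the mode-$i$ fibers. The product $\tX\times_iA$ applies $A$ to each of them. The set $\cone(W)$ consists of the nonnegative combinations of the columns of $W$.

\begin{itemize}
\item[(A1)] Multiplying in a mode by a nonnegative matrix cannot increase the nonnegative rank. Neither can passing to a subtensor. Splitting into fibers shows that a nonnegative $m_1\times m_2\times m_3$ tensor has nonnegative rank at most $m_im_j$ for $i\ne j$.

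\item[(A2)] For a fixed size and a fixed $k$, the tensors of nonnegative rank at most $k$ form a closed set \cite{LC}. Indeed, each nonnegative summand is bounded entrywise by the sum, so one can pass to convergent subsequences.

\item[(A3)] Consider a sum of $R\ge2$ real rank-one tensors. Suppose two loading matrices have full column rank and the third has pairwise linearly independent columns. Then the sum has real rank $R$, and its CPD is unique up to scaling and order. This is a special case of Kruskal's theorem \cite{Kruskal}. If the three matrices are nonnegative, they therefore form the unique nnCPD.

\item[(A4)] A \emph{box} is a product of three index sets. A \emph{fooling set} is a subset of the support in which no two positions lie in a common box contained in the support. The support of a nonnegative rank-one summand is such a box. Hence the nonnegative rank is at least the size of any fooling set.

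\item[(A5)] If $\xi_1,\dots,\xi_R$ are independent, take values in $[-M,M]$ and have mean $\theta>0$, then $\Pr(\sum_s\xi_s\le0)\le\exp(-R\theta^2/(2M^2))$ \cite{Hoeffding}.
\end{itemize}

\end{document}
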